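# On the Reachable Set of a String Controlled by a Time-Independent Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which final shapes $y=u(\cdot,T)$ a string $u_{tt}-u_{xx}+q(x)u=0$, fixed at $0$ and $\pi$, can be given by the choice of $q$. The initial data have smooth odd periodic extensions, and the initial shape $\varphi_1$ is positive with simple zeros at the ends. Controls and targets lie in matching Sobolev spaces, with a weight on the controls. The answer is governed by the discrete Schrödinger operators with frequency $T/2\pi$ and potential $-2y/\varphi_1$. The linearized problem is Fredholm exactly when zero is outside their spectrum, and only such targets can be interior points of the reachable set. For a generic initial velocity, every reachable target of this kind is a limit of interior points. For every initial velocity the interior is nonempty for all $T>0$, and it has infinitely many components when $T/\pi$ is irrational. Two-mode vibrations lead to the almost Mathieu operator and its Cantor spectrum.

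## 1. Introduction

A string on an elastic support can be steered by choosing the stiffness of the support. Studies of this problem usually minimize the distance from the final shape to a target. We ask when this distance can be made zero for a target and for all nearby targets. The closest earlier studies are the following.

İğret Araz and Subaşı [1] have considered the problem

$$
\begin{aligned}
&u_{tt}-u_{xx}+q(x)u=0,\qquad (x,t)\in(0,l)\times(0,T),\\
&u(\cdot,0)=\varphi_1,\quad u_t(\cdot,0)=\varphi_2,\quad u(0,t)=u(l,t)=0
\end{aligned}\tag{1}
$$

with the functional

$$
J_\alpha(q)=\|u(\cdot,T;q)-y\|_{L_2}^2+\alpha\|q-r\|_{W_2^1}^2\tag{2}
$$

on $Q=\{0<q_1\le q\le q_2,\ \|q\|_{W_2^1}\le q_3\}$. They have obtained its gradient and a necessary optimality condition. Tagiyev [2] has treated related coefficient problems. These works concern minimizers rather than attainable targets.

Prilepko, Orlovsky, and Vasin [3] have studied the recovery of sources from final data. Kozhanov [4] has given sufficient conditions for recovering a lower order hyperbolic coefficient from final-integral data.

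Ball, Marsden, and Slemrod [5] have shown that bounded bilinear controls depending on time do not give exact controllability in the energy space. Beauchard [6] has obtained local exact controllability of a string in smoother spaces, with a positive minimal time. Ouzahra [7] and Beauchard, Perrin, and Pozzoli [8] have proved approximate controllability. In all these works the coefficient varies in time.

Bourgin and Duffin [9] have shown that the arithmetic of $T/l$ matters when the displacement of a string is prescribed at two times. Ammari and Sini [10] have reduced control by point sources to a constant-coefficient difference equation over circle rotations.

We show that (1) leads to a difference equation whose coefficient is the target itself. This gives a necessary and sufficient Fredholm criterion, and it transfers the gap structure of quasi-periodic Schrödinger operators to the reachable set. We know of no earlier result of either kind for this problem.

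## 2. Statement of the Problem

By scaling we take $l=\pi$. We extend $u,\varphi_1,\varphi_2,y$ oddly and $q$ evenly to $\mathbb T=\mathbb R/2\pi\mathbb Z$. Throughout the paper $T>0$, the initial data are real, and

$$
\varphi_1,\varphi_2\in C^\infty(\mathbb T),\qquad \varphi_1>0\ \text{on }(0,\pi),\qquad \varphi_1'(0)\varphi_1'(\pi)\ne0.\tag{3}
$$

Let $\mathcal H^j$ be the space of odd functions in $W_2^j(\mathbb T)$, with norm $\|f\|_j=\|f^{(j)}\|_{L_2(\mathbb T)}$. We fix an integer $s\ge1$ and take the real spaces

$$
X=\{q:\ q\varphi_1\in\mathcal H^s\},\qquad \|q\|_X=\|q\varphi_1\|_s,\qquad Y=\mathcal H^{s+2}.
$$

Their complexifications are used in some proofs. The letter $c$ denotes varying positive constants.

The formula $f(x)/x=\int_0^1f'(tx)\,dt$, its analogue at $\pi$, and Minkowski's inequality give Hardy's inequality

$$
\|f/\varphi_1\|_{W_2^j}\le c\|f\|_{j+1},\qquad f\in\mathcal H^{j+1},\quad j\ge0.\tag{4}
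$$

Thus $W_2^1(0,\pi)\subset X\subset L_2(0,\pi)$ when $s=1$, and $X\subset W_2^1(0,\pi)$ when $s\ge2$.

We put $F(q)=u(\cdot,T;q)$ and call $R=F(X)\subset Y$ the *reachable set*. A control $q$ is *regular* if $F'(q):X\to Y$ is invertible. By the inverse function theorem, every target near $F(q)$ is then reached by a locally unique control that depends analytically on the target. In particular, $F(q)\in\operatorname{int}R$.

For a continuous even function $V$ we define

$$
(L_Vg)(x)=g(x+T)+g(x-T)-V(x)g(x).\tag{5}
$$

We call $V$ *resonant* if $L_V$ is not invertible on $L_2(\mathbb T)$. To a target $y\in Y$ we attach

$$
V_y=2y/\varphi_1\in C^s(\mathbb T),\qquad L_y=L_{V_y}.
$$

Let $Z$ be the set of $y\in Y$ for which $V_y$ is resonant. It is closed, and it depends only on $\varphi_1$ and $T$.

The paper is organized as follows. Section 3 reduces $F(q)=y$ to a difference equation. Section 4 shows that $F'(q)$ is Fredholm exactly when $F(q)\notin Z$. Section 5 proves

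$$
\operatorname{int}R\subset R\setminus Z\subset\overline{\operatorname{int}R},\tag{6}
$$

the first inclusion for every $\varphi_2$ and the second for a residual set of $\varphi_2$. Section 6 contains the main result: for every $\varphi_2$, the set $\operatorname{int}R$ is nonempty, and it has infinitely many components if $T/\pi$ is irrational. Section 7 treats two-mode vibrations. We do not claim that every target outside $Z$ is reachable.

## 3. Solvability and Reduction of the Problem

We write

$$
A_q=-\partial_x^2+q,\qquad C_t(\mu)=\cos(t\sqrt\mu),\qquad S_t(\mu)=\frac{\sin(t\sqrt\mu)}{\sqrt\mu}.
$$

The next proof differentiates the equation in time and reads it at $t=T$, a standard device for final data [3, 11].

**Lemma 1.** *On the complexified spaces, $F:X\to Y$ is holomorphic and weakly sequentially continuous. With $y=F(q)$,*

$$
-2y''=L_y(q\varphi_1)+K(q),\tag{7}
$$

*where $K:X\to\mathcal H^s$ is holomorphic and takes weakly convergent sequences to norm convergent ones.*

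*Proof.* Writing $qf=(q\varphi_1)(f/\varphi_1)$ and using (4), we get

$$
\|qf\|_{s-1}\le c\|q\varphi_1\|_{C^{s-1}}\|f\|_s,\qquad \|qf\|_s\le c\|q\|_X\|f\|_{s+1}.\tag{8}
$$

So (1) is a bounded perturbation of the free wave equation on $\mathcal H^s\times\mathcal H^{s-1}$. The Duhamel series shows that its solution group is holomorphic in $q$ and bounded for bounded $q$ and $t$.

By (8), the pair $(\varphi_1,\varphi_2)$ lies in the domain of the square of the generator. Hence $v=A_qu=-u_{tt}$ belongs to $C([0,T];\mathcal H^s)$ and solves the same equation with data $(A_q\varphi_1,A_q\varphi_2)$. Apply the two inequalities (8) in turn to $-u_{xx}=v-qu$. This shows that $u\in C([0,T];Y)$, holomorphically in $q$ and boundedly for bounded $q$.

We have $2v(T)=-2y''+V_y\,q\varphi_1$ and $2C_T(A_0)g=g(\cdot+T)+g(\cdot-T)$. Duhamel's formula for $v$ therefore gives (7), with

$$
\tfrac12K(q)=-C_T(A_0)\varphi_1''+S_T(A_0)A_q\varphi_2-\int_0^TS_{T-t}(A_0)\big(qv(t)\big)\,dt.
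$$

Let $q_n\rightharpoonup q$ in $X$. Then $q_n\varphi_1\to q\varphi_1$ in $C^{s-1}$. Hence multiplication by $q_n$ converges in norm, as an operator $\mathcal H^s\to\mathcal H^{s-1}$, to multiplication by $q$. The latter operator is compact, because smooth controls are dense in $X$.

The solution groups also converge in norm. So $v_n(t)\rightharpoonup v(t)$ in $\mathcal H^s$, and $F(q_n)\rightharpoonup F(q)$ in $Y$. It follows that $q_nv_n(t)\to qv(t)$ and $A_{q_n}\varphi_2\to A_q\varphi_2$ in $\mathcal H^{s-1}$. Since $S_t(A_0)$ gains one derivative, dominated convergence gives $K(q_n)\to K(q)$. $\square$

The construction also shows that $F(q)$ and $F'(q)$ are continuous affine functions of $\varphi_2$. For real smooth $q$,

$$
F'(q)h=-\int_0^TS_{T-t}(A_q)\big(hu(t)\big)\,dt.\tag{9}
$$

We shall evaluate such integrals by the elementary identity

$$
-\int_0^TS_{T-t}(\mu)\,\Phi_t(\mu_0)\,dt=\frac{\Phi_T(\mu)-\Phi_T(\mu_0)}{\mu-\mu_0},\qquad \Phi=C\text{ or }S,\tag{10}
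$$

where the quotient means the derivative if $\mu=\mu_0$.

## 4. The Resonance Criterion

Let $\Gamma$ be the subgroup of $\mathbb T$ generated by $T$. For $\theta\in\mathbb T$, define on $\ell^2(\Gamma)$

$$
(H_\theta\psi)(\gamma)=\psi(\gamma+T)+\psi(\gamma-T)-V(\theta+\gamma)\psi(\gamma).\tag{11}
$$

If $T/\pi$ is irrational, then $\Gamma\cong\mathbb Z$ and (11) is a quasi-periodic Schrödinger operator. Otherwise it is a finite matrix. Passing from (5) to (11) is the trajectory method for weighted shift operators [12]. We need a version for odd Sobolev functions.

**Lemma 2.** *Let $V\in C^s(\mathbb T)$ be even.*

*(i) If $V$ is nonresonant, and possibly complex, then $L_V$ is invertible on $\mathcal H^s$. The function $V$ is nonresonant if $\min|V|>2$ or if $\operatorname{Im}V$ has no zeros.*

*(ii) A real $V$ is resonant if and only if $0\in\sigma(H_\theta)$ for some $\theta$. In that case there are real $w_n\in\mathcal H^s$ with*

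$$
\|w_n\|_s=1,\qquad \|w_n\|_{s-1}+\|L_Vw_n\|_s+\|L_V^*w_n\|_s\to0,\tag{12}
$$

*where the adjoint is taken in $\mathcal H^s$. In particular, $w_n\rightharpoonup0$.*

*Proof.* (i) If $L_Vg=f$, the difference quotients $D_\delta$ satisfy

$$
L_VD_\delta g=D_\delta f+(D_\delta V)\,g(\cdot+\delta).
$$

So $L_V^{-1}$ preserves $W_2^1$, and by differentiation and induction it preserves $W_2^s$. It also commutes with $x\mapsto-x$, which proves the first assertion.

The sum of the two shifts is self-adjoint on $L_2$ with norm $2$. The two sufficient conditions follow from a Neumann series and from taking the imaginary part of $\langle L_Vg,g\rangle$, respectively.

(ii) Suppose that all $H_\theta$ are invertible. By norm continuity in $\theta$, we have $\|\psi\|^2\le c\|H_\theta\psi\|^2$ uniformly. Apply this to $\psi(\gamma)=g(\theta+\gamma)$ and integrate in $\theta$. If $\Gamma$ is infinite, first cut $\psi$ off to $\gamma=nT$, $|n|\le N$. The cutoff affects only four terms, so we may divide by $2N+1$ and let $N\to\infty$. We obtain $\|g\|_{L_2}\le c\|L_Vg\|_{L_2}$, and the self-adjoint operator $L_V$ is invertible.

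Now suppose that $0\in\sigma(H_\theta)$. Choose a real finitely supported unit vector $\psi$ with $\|H_\theta\psi\|<1/n$. After a small change of $\theta$, this inequality persists and the points $\pm(\theta+\gamma)$ are distinct for $\gamma$ in or adjacent to the support of $\psi$. Take a real $\chi\in C_c^\infty(-1,1)$ with $\|\chi^{(s)}\|_{L_2}^2=1/2$, and put

$$
G(x)=\delta^{s-1/2}\sum_\gamma\psi(\gamma)\,\chi\Big(\frac{x-\theta-\gamma}{\delta}\Big),\qquad w(x)=G(x)-G(-x).
$$

For small $\delta$ the bumps are disjoint. Thus $\|w\|_s=1$ and $\|w\|_{s-1}=O(\delta)$, and Leibniz's rule gives $\|L_Vw\|_s\to\|H_\theta\psi\|$ as $\delta\to0$. We take $w_n=w$ with $\delta$ sufficiently small.

The commutator $[\partial_x^s,V]:\mathcal H^s\to L_2$ is compact, and $L_V$ is self-adjoint on $L_2$. Hence $L_V^*-L_V$ is compact on $\mathcal H^s$, which completes (12). By (i), $V$ is resonant. $\square$

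**Theorem 3.** *Let $q\in X$ and $y=F(q)$. The following are equivalent.*

*(a) $y\notin Z$.*

*(b) $F'(q):X\to Y$ is Fredholm.*

*(c) Every bounded sequence $q_n\in X$ with $F(q_n)\to y$ in $Y$ has a subsequence converging in $X$.*

*When they hold, $F'(q)$ has index zero. When they fail, for every $\varepsilon>0$ there are $q_n$ with $\|q_n-q\|_X=\varepsilon$ and $F(q_n)\to y$ in $Y$.*

*Proof.* Differentiating (7) gives

$$
-2\big(F'(q)h\big)''=L_y(h\varphi_1)-2qF'(q)h+K'(q)h.\tag{13}
$$

The operator $K'(q)$ is compact, as the derivative of a compact map. The preceding term is compact by (8) and the compact embedding $Y\subset\mathcal H^{s+1}$. So $F'(q)$ is Fredholm exactly when $L_y$ is Fredholm on $\mathcal H^s$, and the indices agree. By Lemma 2, $L_y$ is invertible if $y\notin Z$ and is not Fredholm if $y\in Z$. This proves the equivalence of (a) and (b), and the statement on the index.

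By (4),

$$
\|L_{\tilde y}-L_y\|_{\mathcal H^s\to\mathcal H^s}\le c\|\tilde y-y\|_{s+1}.\tag{14}
$$

Assume (a). Take $q_n$ as in (c), put $y_n=F(q_n)$, and pass to a weakly convergent subsequence. Then $q_n\varphi_1=-L_{y_n}^{-1}(2y_n''+K(q_n))$ converges in norm, which proves (c).

If $y\in Z$, put $q_n=q+\varepsilon w_n/\varphi_1$, with $w_n$ from (12). Then $q_n\rightharpoonup q$, so $y_n=F(q_n)\to y$ in $\mathcal H^{s+1}$. By (7), (12), and (14),

$$
-2y_n''=L_{y_n}(q\varphi_1+\varepsilon w_n)+K(q_n)\longrightarrow-2y''\quad\text{in }\mathcal H^s.
$$

Thus $y_n\to y$ in $Y$, and (c) fails. $\square$

Formula (13) also shows that $F'(q)$ is Fredholm of index zero for every *complex* $q$ such that $V_{F(q)}$ is nonresonant.

## 5. Interior Points of the Reachable Set

The next theorem places no bound on the size of the controls. It uses Baire's theorem, as in [5], but inside the set $Z$.

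**Theorem 4.** *The set $Z\setminus R$ is a dense $G_\delta$ subset of $Z$. Consequently, no point of $Z$ is an interior point of $R$.*

*Proof.* By Lemma 1, the sets $R_M=\{F(q):\|q\|_X\le M\}$ are closed in $Y$. It is enough to show that $R_M\cap Z$ has empty interior in $Z$. Suppose instead that $y\in Z$ and that $R_M$ contains all points of $Z$ within distance $2\varepsilon$ of $y$.

Take $w_n$ from (12) for $V_y$, and define $z_n\in Y$ by $-z_n''=\varepsilon w_n$. Then $\|z_n\|_{s+2}=\varepsilon$ and $\|z_n\|_{s+1}\to0$, so $V_{z_n}\to0$ uniformly. The operators are self-adjoint on $L_2(\mathbb T)$, so there are $\xi_n\in\sigma(L_{y+z_n})$ with $\xi_n\to0$. Put

$$
y_n=y+z_n+\tfrac12\xi_n\varphi_1.
$$

Then $L_{y_n}=L_{y+z_n}-\xi_n$, and hence $y_n\in Z$. For large $n$ we therefore have $y_n=F(q_n)$ with $\|q_n\|_X\le M$. Pairing (7) with $w_n$ gives

$$
\langle-2y_n'',w_n\rangle_s=\langle L_{y_n}(q_n\varphi_1),w_n\rangle_s+\langle K(q_n),w_n\rangle_s.
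$$

The left side tends to $2\varepsilon$. The first term on the right tends to zero by (12) and (14). The second tends to zero because $\{K(q_n)\}$ is precompact and $w_n\rightharpoonup0$. This is a contradiction. $\square$

For example, if $T=2\pi$, then $y\in Z$ exactly when $y/\varphi_1$ takes the value $1$ on $[0,\pi]$. So a generic target that crosses the initial shape cannot be reached.

For the converse, let $q$ be real and smooth. Let $\mu_1<\mu_2<\cdots$ be the Dirichlet eigenvalues of $A_q$, and let $e$ be a positive first eigenfunction. Consider the condition

$$
S_T(\mu_1)\ne0,\qquad S_T'(\mu_1)\ne0,\qquad S_T(\mu_n)\ne S_T(\mu_1)\quad(n\ge2).\tag{15}
$$

The entire function $S_T$ has no real period. So (15) holds for $q+m$ for all but countably many real constants $m$.

**Lemma 5.** *Let $q$ satisfy (15), and let $F_a$ be the final state map for the initial velocity $\varphi_2+ae$. Among the real $a$ with $F_a(q)\notin Z$, the operator $F_a'(q)$ is invertible except on a relatively discrete set.*

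*Proof.* We allow $a$ to be complex. By (9) and (10),

$$
F_a(q)=F_0(q)+aS_T(\mu_1)e,\qquad F_a'(q)=F_0'(q)+aP,
$$

where

$$
Ph=\frac{S_T(A_q)-S_T(\mu_1)}{A_q-\mu_1}(he).
$$

The function $e/\varphi_1$ is smooth and strictly positive, so $h\mapsto he$ is an isomorphism $X\to\mathcal H^s$. The multipliers in $P$ are nonzero and asymptotic to $-S_T(\mu_1)/\mu_n$. Hence $P:X\to Y$ is invertible, and so is $F_a'(q)$ for large $|a|$.

By Lemma 2(i), the resonant values of $a$ form a compact subset of the real axis. Its complement in $\mathbb C$ is connected, and $F_a'(q)$ is Fredholm there. A holomorphic Fredholm family on a connected plane domain that is invertible at one point is invertible outside a discrete set [13]. $\square$

**Theorem 6.** *Fix $\varphi_1$ and $T$. For a residual set of odd $\varphi_2\in C^\infty(\mathbb T)$, the regular controls form an open dense subset of $F^{-1}(Y\setminus Z)$. For these velocities both inclusions (6) hold.*

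*Proof.* Choose a dense sequence of smooth controls $q_j\in X$ satisfying (15). Let $\mathcal B_j$ be the set of $\varphi_2$ for which $F(q_j)\notin Z$ but $q_j$ is not regular. It is the intersection of an open set and a closed set, and it has empty interior by Lemma 5. Hence it is nowhere dense.

If $\varphi_2\notin\bigcup_j\mathcal B_j$, then every $q_j$ in the open set $F^{-1}(Y\setminus Z)$ is regular. Regularity is an open condition, and (6) follows from the continuity of $F$ and Theorem 4. $\square$

## 6. Components of the Interior

In this section no genericity is assumed. We first construct regular controls. The method is to join a very stiff support, through complex nonresonant controls, to a control whose derivative can be estimated directly.

**Theorem 7.** *Let $V$ be smooth, real, even, and nonresonant, with $\max|V|<2$. For every $\varepsilon>0$ there is a smooth, strictly positive, regular control $q$ with $\|V_{F(q)}-V\|_\infty<\varepsilon$.*

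*Proof.* Write $V=2\cos(Tp)$, where $p$ is smooth and even and $0<Tp<\pi$. Put $q_0=\varphi_1''/\varphi_1$ and $B=A_{q_0}$. The function $q_0$ is smooth. Since $B\varphi_1=0$ and $\varphi_1>0$ on $(0,\pi)$, we have $B\ge0$ on odd functions. Consider

$$
q_{\tau,\omega}=q_0+(\omega+\tau p)^2,\qquad V_{\tau,\omega}=V_{F(q_{\tau,\omega})},\qquad(\tau,\omega)\in\mathbb C^2.
$$

Define $\kappa>0$ by $\sinh T\kappa=2$, and let $\Omega$ be a large integer multiple of $2\pi/T$.

*Step 1: Stiff supports.* We claim that, uniformly for $x\in\mathbb T$, $0\le\tau\le1$, and $|z|\le\kappa+1$,

$$
V_{\tau,\Omega+z}=2\cos T(z+\tau p)+O(1/\Omega).\tag{16}
$$

Put $\beta=z+\tau p$ and $U=\varphi_1\cos t(\Omega+\beta)$. The function $U$ is uniformly bounded in $\mathcal H^4$. The remainder $r=u-U$ has initial data $(0,\varphi_2)$ and satisfies

$$
r_{tt}+(A_0+\Omega^2)r=-(2\Omega\beta+\beta^2+q_0)r-BU.
$$

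The norm of $S_t(A_0+\Omega^2)$ on $\mathcal H^2$ is at most $1/\Omega$. Hence

$$
\|r(t)\|_2\le c/\Omega+c\int_0^t\|r(t')\|_2\,dt'.
$$

Gronwall's inequality and (4) give (16).

*Step 2: A nonresonant path.* By (16), $V_{1,\Omega}$ is nonresonant and within $\varepsilon/2$ of $V$ for large $\Omega$. Put $\Lambda=|\Omega+i\kappa|$. We join $(1,\Omega)$ to $(0,i\Lambda)$ in three pieces.

First take $\tau=1$ and $\omega=\Omega+i\xi$ with $0<\xi\le\kappa$. The error in (16) is holomorphic in $z$ and real at $z=0$. Cauchy's estimate therefore gives

$$
\operatorname{Im}V_{1,\Omega+i\xi}=-2\sin(Tp)\sinh(T\xi)+O(\xi/\Omega)<0.
$$

Next keep $\omega=\Omega+i\kappa$ and decrease $\tau$ to $0$. Since $|\cos\zeta|\ge\sinh|\operatorname{Im}\zeta|$, formula (16) gives $|V_{\tau,\omega}|\ge4-O(1/\Omega)>2$.

Finally keep $\tau=0$ and move $\omega$ along the arc $|\omega|=\Lambda$, $\operatorname{Im}\omega\ge\kappa$, to $i\Lambda$. Here

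$$
F(q_{0,\omega})=\cos(T\omega)\varphi_1+S_T(B+\omega^2)\varphi_2.
$$

The identity $2(\operatorname{Im}\sqrt\zeta)^2=|\zeta|-\operatorname{Re}\zeta$ gives $|\operatorname{Im}\sqrt{\mu+\omega^2}|\le\operatorname{Im}\omega$ for $\mu\ge0$. Hence

$$
|S_T(\mu+\omega^2)|\le e^{T\operatorname{Im}\omega}\min\{T,|\mu+\omega^2|^{-1/2}\}.
$$

Expand $\varphi_2$ in eigenfunctions of $B$. Dominated convergence shows that $\|S_T(B+\omega^2)\varphi_2\|_2=o(e^{T\operatorname{Im}\omega})$, uniformly on the arc as $\Lambda\to\infty$. Thus

$$
|V_{0,\omega}|\ge(2-o(1))\sinh(T\operatorname{Im}\omega)>2.
$$

By Lemma 2(i), the whole path is nonresonant.

*Step 3: The endpoint is regular.* At $q=q_0-\Lambda^2$, put $A=B-\Lambda^2$. Then $u=\cosh(\Lambda t)\varphi_1+r$, where now $r(t)=S_t(A)\varphi_2$. For $h\in X$ and $g=h\varphi_1$, formulas (9) and (10) give

$$
-F'(q)h=f(B)g+\eta(T),\qquad f(\mu)=\frac{\cosh T\Lambda-C_T(\mu-\Lambda^2)}{\mu},\tag{17}
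$$

where $\eta_{tt}+A\eta=hr$ with zero initial data.

For $\mu\ge\Lambda$ we have $C_T(\mu-\Lambda^2)\le\cosh T(\Lambda-\frac12)$. For $0\le\mu\le\Lambda$, the mean value theorem gives $f(\mu)=T\sinh(T\xi)/(2\xi)$ with $\Lambda-1\le\xi\le\Lambda$. Therefore

$$
(\mu+\Lambda)f(\mu)\ge c_1e^{T\Lambda}\qquad(\mu\ge0),\tag{18}
$$

with $c_1>0$ independent of large $\Lambda$.

To estimate $\eta$, note that $S_t(A)$ commutes with $B$ and has norm at most $e^{\Lambda t}/\Lambda$ on $\mathcal H^0$. Also, $\|h\phi\|_0\le c\|g\|_0\|\phi\|_2$ for $\phi\in\mathcal H^2$, by (4). Hence

$$
\|hr(t)\|_0+\|hBr(t)\|_0\le c\Lambda^{-1}e^{\Lambda t}\|g\|_0,\qquad \|\eta(T)\|_0\le c\Lambda^{-2}e^{T\Lambda}\|g\|_0.
$$

The function $\zeta=\eta_{tt}-\Lambda^2\eta=hr-B\eta$ solves $\zeta_{tt}+A\zeta=-hBr$ with data $(0,h\varphi_2)$. Consequently,

$$
B\eta(T)=hr(T)-S_T(A)(h\varphi_2)+\int_0^TS_{T-t}(A)\big(hBr(t)\big)\,dt.
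$$

It follows that $\|(B+\Lambda)\eta(T)\|_0\le c\Lambda^{-1}e^{T\Lambda}\|g\|_0$. With (17) and (18), this gives

$$
\|(B+\Lambda)F'(q)h\|_0\ge(c_1-c/\Lambda)\,e^{T\Lambda}\|g\|_0.
$$

So $F'(q)$ is injective for large $\Lambda$. It is Fredholm of index zero, and hence invertible.

*Step 4: Return to real controls.* Fix $\Omega$ large enough for the steps above and so that $q_{1,\Omega}>0$. Let $D\subset\mathbb C^2$ be the component of the open set of nonresonant parameters that contains the path.

On $D$, the operators $F'(q_{\tau,\omega})$ form a holomorphic Fredholm family of index zero. Near each point, splitting off the kernel and cokernel describes noninvertibility as the vanishing of a holomorphic finite determinant. The points near which this determinant vanishes identically form an open and closed subset of $D$. By Step 3, this subset is empty.

A nonzero holomorphic function on a ball cannot vanish on a nonempty open subset of $\mathbb R^2$. So there are real $(\tau,\omega)$ arbitrarily near $(1,\Omega)$ for which $q_{\tau,\omega}$ is regular. $\square$

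Now let $T/\pi$ be irrational. For real $V$, put

$$
\nu(V)=\frac1{2\pi}\int_{\mathbb T}\langle\delta_0,\mathbf 1_{(0,\infty)}(H_\theta)\delta_0\rangle\,d\theta.
$$

The gap labelling theorem [14, 15] states that, if $V$ is continuous and zero is outside the spectrum, then

$$
\nu(V)\equiv kT/2\pi\pmod 1
$$

for some integer $k$. This integer is unique, and we call it the *label* of $V$. On the nonresonant set the spectral projections are norm continuous in $V$. So $\nu$ is continuous there and takes countably many values. Hence the label is locally constant in the uniform norm.

The following lemma is the usual first order opening of a gap.

**Lemma 8.** *Let $T/\pi$ be irrational and let $k\ne0$ be an integer. Choose $\rho\in(0,\pi)$ with $2\rho\equiv kT\pmod{2\pi}$. For small $\lambda>0$, the function $V=2\cos\rho+2\lambda\cos kx$ is nonresonant and has label $k$.*

*Proof.* With $d(\xi)=2\cos\xi-2\cos\rho$, the Fourier coefficients satisfy

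$$
\widehat{L_Vg}(n)=d(nT)\hat g(n)-\lambda\hat g(n-k)-\lambda\hat g(n+k).
$$

Let $I$ be the set of $n$ with $nT\equiv\rho+t\pmod{2\pi}$ for some $|t|\le\sqrt\lambda$. Since $\rho/\pi$ is irrational, the sets $I+k$, $I$, $I-k$, $I-2k$ are disjoint for small $\lambda$. Let $g^\perp$ be the part of $g$ with frequencies outside $I\cup(I-k)$. At those frequencies $|d(nT)|\ge c\sqrt\lambda$. So, in $L_2$ norms,

$$
\|g^\perp\|\le c\lambda^{-1/2}\|L_Vg\|+c\lambda^{1/2}\|g\|.
$$

For $n\in I$, apart from terms involving $g^\perp$, the operator acts on $(\hat g(n),\hat g(n-k))$ by the matrix

$$
\begin{pmatrix}d(\rho+t)&-\lambda\\-\lambda&d(-\rho+t)\end{pmatrix}.
$$

Its diagonal entries are $\mp2t\sin\rho+O(t^2)$. The modulus of its determinant and the square of its norm are therefore both comparable to $t^2+\lambda^2$. Its inverse has norm at most $c/\lambda$, which gives

$$
\|g-g^\perp\|\le c\lambda^{-1}\|L_Vg\|+c\|g^\perp\|.
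$$

The two estimates yield $\|g\|\le c\lambda^{-1}\|L_Vg\|$ for all small $\lambda>0$. So $V$ is nonresonant, and $\nu(V)$ does not depend on these $\lambda$.

As $\lambda\to0$, the averaged spectral measures converge weakly to the distribution of $d(\xi)$ for $\xi$ uniform on $\mathbb T$. This distribution has no atom at zero. Hence $\nu(V)=\rho/\pi\equiv kT/2\pi\pmod 1$. $\square$

**Theorem 9.** *Let the initial data satisfy (3).*

*(i) For every $T>0$ there is a smooth, strictly positive, regular control. In particular, $\operatorname{int}R\ne\emptyset$.*

*(ii) If $T/\pi$ is irrational, then $\operatorname{int}R$ has infinitely many connected components. The label of $V_y$ is constant on each component, and every integer $k\ne0$ is the label at $y=F(q^{(k)})$ for some smooth, strictly positive, regular control $q^{(k)}$.*

*(iii) In case (ii), every continuous path in $X$ from $q^{(k)}$ to $q^{(k')}$, $k\ne k'$, contains a control whose final state is resonant and is a limit of unreachable targets.*

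*Proof.* Let $T/\pi$ be irrational. Apply Theorem 7 to the function of Lemma 8, with $\varepsilon$ small enough to preserve the label. This gives $q^{(k)}$. By Theorem 4, $\operatorname{int}R\subset Y\setminus Z$. So the label is defined and locally constant on $\operatorname{int}R$, which proves (ii).

The label would also be constant along a path of controls whose final states avoid $Z$. Together with Theorem 4, this proves (iii).

It remains to prove (i) for rational $T/\pi$. Any constant $V\in(-2,2)$ outside the finite set $\{2\cos nT:n\in\mathbb Z\}$ is nonresonant, and Theorem 7 applies. $\square$

These results apply to the functional (2) with $\alpha=0$. Take $s=1$. Every set $Q$ is weakly compact in $X$, so for $y\in Z\setminus R$ we have $\min_QJ_0>0$ for every nonempty $Q$. Now take $s=2$, and choose the bounds in $Q$ to be strict at a control from Theorem 9. Then $\min_QJ_0=0$ on a nonempty open set of targets in $\mathcal H^4$.

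## 7. Two-Mode Vibrations

Take

$$
\varphi_1=\sin x,\qquad\varphi_2=a\sin x+b\sin2x,\qquad q\equiv m>0.
$$

Separation of variables gives $V_{F(m)}=E+2\lambda\cos x$, where

$$
E=2C_T(1+m)+2aS_T(1+m),\qquad\lambda=2bS_T(4+m).\tag{19}
$$

Let $T/\pi$ be irrational. By Lemma 2, $F(m)$ is resonant exactly when $E$ lies in the spectrum of the almost Mathieu operator

$$
\psi_n\longmapsto\psi_{n+1}+\psi_{n-1}-2\lambda\cos(\theta+nT)\psi_n.
$$

This spectrum does not depend on $\theta$. For $\lambda\ne0$ it is a Cantor set, by the theorem of Avila and Jitomirskaya [16]. Its Lebesgue measure is $4\big|1-|\lambda|\big|$, a result completed by Avila and Krikorian [17].

**Corollary 10.** *Let $T/\pi$ be irrational. Let $m$ satisfy (15), which excludes only countably many values, and fix $b$ with $\lambda\ne0$. There is a Cantor set $\mathcal C\subset\mathbb R$ of measure $2\big|1-|\lambda|\big|/|S_T(1+m)|$ with the following properties, where $F$ and $R$ correspond to the velocity $a\sin x+b\sin 2x$.*

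*(i) If $a\in\mathcal C$, then $F(m)$ is a limit in $Y$ of targets that no control in $X$ reaches.*

*(ii) For all but countably many $a\notin\mathcal C$, the control $m$ is regular, and $F(m)\in\operatorname{int}R$.*

*Proof.* Let $\mathcal C$ be the preimage of the almost Mathieu spectrum under the affine map $a\mapsto E$ in (19). Part (i) follows from Theorem 4. Part (ii) is Lemma 5 with $e=\sin x$. $\square$

For $|\lambda|=1$, the resonant pairs $(E,T/2\pi)$ with irrational second coordinate are exactly the points of Hofstadter's butterfly [18] at irrational flux. The observation time takes the place of the magnetic flux.
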